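# Single-Loop Soft Actor-Critic Is Minimax Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-loop actor-critic methods can find an $\varepsilon$-optimal policy from $\tilde O(\varepsilon^{-2})$ samples, but whether they can also be optimal in the other problem parameters has been open. We prove that tabular soft actor-critic, with a one-step TD critic, a natural-gradient actor and constant step sizes, achieves this on a single off-policy trajectory. After a burn-in, its last policy is $\varepsilon$-optimal from $\tilde O\big(1/(\mu_{\min}(1-\gamma)^3\varepsilon^2)\big)$ transitions, where $\mu_{\min}$ is the smallest stationary state-action probability. This matches a lower bound and improves on the tight rate of Q-learning by a factor $1/(1-\gamma)$. No variance-reduction step is needed, because the logits of the actor follow soft Q-learning with noise that is already averaged. The argument covers general bounded regularizers.

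## 1 Preliminaries

Let $(\mathcal S,\mathcal A,P,r,\gamma)$ be a finite MDP with $|\mathcal A|\ge2$, rewards in $[0,1]$ and horizon $H=1/(1-\gamma)$. We write $x=(s,a)$ and $PV(x)=\sum_{s'}P(s'|x)V(s')$. For a policy $\pi$, we write $\pi f(s)=\sum_a\pi(a|s)f(s,a)$, and $P_\pi$ is its state transition matrix. Norms are sup norms, and inequalities between vectors are entrywise.

A regularizer is a family of continuous functions $\Omega_s$ from distributions on $\mathcal A$ to $[0,1]$. Put $\Omega(\pi)(s)=\Omega_s(\pi(\cdot|s))$. The regularized values are $V^\pi=(I-\gamma P_\pi)^{-1}(\pi r+\Omega(\pi))$ and $V^\star=\max_\pi V^\pi$. Define

$$F(Q)=\max_\pi\{\pi Q+\Omega(\pi)\},\qquad \mathcal TQ=r+\gamma PF(Q).$$

The map $F$ is monotone and 1-Lipschitz, and the fixed point $Q^\star$ of $\mathcal T$ satisfies $F(Q^\star)=V^\star$. A policy $\pi$ attaining the maximum in $F(Q)$ is called greedy for $Q$. Any such policy satisfies

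$$F(Q')\ge F(Q)+\pi(Q'-Q)\qquad\text{for all }Q'. \tag{1}$$

When $\Omega$ is $\tau$ times the entropy, $F$ is LogSumExp, the greedy policy is proportional to $e^{Q/\tau}$, and $\mathcal T$ is the soft Q-learning operator (Haarnoja et al., 2017; Geist et al., 2019; Ma, 2023, Lemma 1).

The data are one trajectory $x_t=(s_t,a_t)$ of a fixed behavior policy, started anywhere. We assume that this chain is irreducible and aperiodic. Let $\nu$ be its stationary law, $\mu_{\min}=\min_x\nu(x)$, and $t_{\rm mix}\ge1$ its $1/4$-mixing time. After $\ell\,t_{\rm mix}$ steps the chain is within $2^{-\ell}$ of $\nu$ in total variation (Levin & Peres, 2017, Section 4.5).

The algorithm keeps a critic $Q_t$ and logits $z_t$, with $Q_0=z_0=0$. At time $t$ it takes $\pi_t$ greedy for $z_t$, breaking ties by any fixed rule, and sets

$$\begin{aligned}
V_t&=\pi_tQ_t+\Omega(\pi_t),\\
Q_{t+1}(x_t)&=Q_t(x_t)+\beta D_t,\qquad D_t=r(x_t)+\gamma V_t(s_{t+1})-Q_t(x_t),\\
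z_{t+1}&=(1-\kappa)z_t+\kappa Q_t .
\end{aligned}\tag{2}$$

The other entries of the critic are unchanged. For entropy at temperature $\tau\le1/\log|\mathcal A|$ and $\kappa=\eta\tau$, the last line reads

$$\pi_{t+1}(a|s)\ \propto\ \pi_t(a|s)^{1-\eta\tau}\exp\big(\eta Q_t(s,a)\big). \tag{3}$$

So (2) is tabular soft actor-critic (SAC; Haarnoja et al., 2018). On each transition it takes one TD step of size $\beta$ and one natural-gradient step of size $\eta$ (Cen et al., 2022). By induction, $Q_t,z_t\in[0,2H-1]$ and $V_t,F(z_t)\in[0,2H]$. The same ranges hold for $Q^\star$ and for every $V^\pi$, respectively.

Classical analyses of actor-critic slow the actor down (Konda & Borkar, 1999) or evaluate each policy in an inner loop (Lan, 2023). For mirror-descent SAC, Zorba & Valko (2026) leave both sampling and critic dynamics open. The closest result is that of Hamza & Chen (2026), who prove a last-iterate $\tilde O(\varepsilon^{-2})$ bound for single-loop off-policy actor-critic. They leave minimax dependence on the remaining parameters as an open problem, noting that even Q-learning needs refinements such as variance reduction to attain it. We show that (2) attains it as it stands.

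## 2 Convergence Analysis

We begin by rewriting the actor as soft Q-learning. We then bound the noise in that recursion and derive the sample complexity.

Fix $\delta\in(0,1)$, a number $\mu\in(0,\mu_{\min}]$, a run length $T$, and an integer $L\ge C_0\log\frac{2HT}{\mu\varepsilon\delta}$. Put $m=t_{\rm mix}L$. Up to and including Theorem 5 we assume

$$0<\varepsilon\le\frac1{HmL},\qquad 0<\beta\le\frac{\varepsilon}{H^2m},\qquad 0<\kappa\le\frac{\mu\varepsilon^2}{H^3L},\qquad T\ge50L\Big(\frac1\kappa+\frac H{\beta\mu}\Big). \tag{4}$$

Here $C_0$ is a sufficiently large absolute constant. The symbols $C$, $C_1$ and $O(\cdot)$ refer to absolute constants that do not depend on $C_0$, and $C$ may change from line to line. Abbreviate

$$\rho=\varepsilon/H,\qquad \theta=m\rho,\qquad T_0=\lfloor T/3\rfloor,\qquad d_t=Q_t-z_t,\qquad e_t=\|z_t-Q^\star\|.$$

The conditions above give

$$\begin{gathered}
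\beta,\kappa\le\frac{\rho}{Hm},\qquad \kappa mH\le\mu\rho,\qquad \rho\le\frac1m,\qquad \theta\le\frac1{HL},\qquad 2^{-L}\le\frac{\mu\rho}{H},\\
T_0\ge16L\Big(\frac1\kappa+\frac H{\beta\mu}\Big)\ge m .
\end{gathered}\tag{5}$$

### 2.1 The Actor as Soft Q-Learning

For a sequence $(f_k)$, define the exponential average

$$\langle f\rangle_t=\kappa\sum_{k=0}^{t-1}(1-\kappa)^{t-1-k}f_k .$$

Then $z_t=\langle Q\rangle_t$. The critic only evaluates policies and never maximizes. Its averaged evaluations nevertheless reproduce the soft maximum of the logits.

**Lemma 1.** *On every trajectory and for every $t\ge0$:*

*(a) $0\le F(z_t)-\langle V\rangle_t\le(1-\kappa)^t+8\rho$.*

*(b) There is $U_t\in[-2H,4H]^{\mathcal S}$, a function of $(z_t,Q_t)$, such that $V_{t+m}-48\rho\le U_t\le V_{t+2m}+48\rho$.*

Part (b) is what permits a fast actor. The policy may jump in a single step, but $V_t$ always lies between two quantities that were known a mixing time earlier, up to $O(\rho)$.

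Let $I^x_k=\mathbf 1\{x_k=x\}$. Since $d_0=0$ and $d_{t+1}=(1-\kappa)d_t+Q_{t+1}-Q_t$, we have $\kappa d_t(x)=\beta\langle I^xD\rangle_t$. Therefore

$$z_{t+1}(x)-z_t(x)=\kappa d_t(x)=\beta\nu(x)\big[\mathcal Tz_t-z_t+N_t\big](x), \tag{6}$$

where

$$N_t(x)=\frac{\langle I^xD\rangle_t}{\nu(x)}-(\mathcal Tz_t-z_t)(x).$$

Without $N_t$, recursion (6) is the mean dynamics of soft Q-learning, run at the step size of the critic. By Lemma 1(a), $N_t$ is essentially sampling noise averaged over $1/\kappa$ transitions. The noise is thus small before it passes through the maximum in $\mathcal T$.

### 2.2 Bounding the Noise

We measure the noise against the weight

$$b(x)=\frac1H+\frac{\sigma^2(x)}{H^2},\qquad \sigma^2(x)=\operatorname{Var}_{s'\sim P(\cdot|x)}\big(\gamma V^\star(s')\big),$$

which lies in $[1/H,2]$. Let $G$ and $g$ be the optimal unregularized action values and state values for the reward $b$:

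$$G=b+\gamma Pg,\qquad g(s)=\max_aG(s,a). \tag{7}$$

The next lemma is a form of the total variance bound of Azar et al. (2013) that holds under every policy.

**Lemma 2.** *Every policy satisfies $(I-\gamma P_\pi)^{-1}\pi b\le17$. Consequently $0\le G\le17$ and $0\le g\le17$.*

The critic need not be accurate to $\varepsilon$. The following rough bounds suffice.

**Lemma 3.** *With probability at least $1-\delta/2$:*

*(a) $Q_t\le Q^\star+C/m$ and $V_t\le V^\star+C/m$ for all $t\le T$.*

*(b) $\|Q_T-Q^\star\|\le C/m+2H\max_{2T_0\le t\le T}e_t$.*

Part (a) holds whatever the actor does. Because the errors of the critic are almost one-sided, their average controls their average absolute value. Their average is in turn controlled by $e_t$. This yields a bound on the noise in terms of the error of the actor.

**Proposition 4.** *With probability at least $1-\delta$, the conclusions of Lemma 3 hold and*

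$$|N_t|\le C_1(\varepsilon b+\theta e_t)\qquad\text{for all }T_0\le t\le T .$$

These four statements are proved in Appendices A–D.

### 2.3 Sample Complexity

We can now close the recursion.

**Theorem 5.** *For every regularizer, under (4), with probability at least $1-\delta$,*

$$\|z_T-Q^\star\|\le C\varepsilon,\qquad \|V^\star-V^{\pi_T}\|\le C\varepsilon+CH\min\Big\{\varepsilon,\frac{\kappa}{\beta\mu m}\Big\}.$$

*If $\beta$ and $\kappa$ equal their upper bounds in (4), then $\|V^\star-V^{\pi_T}\|\le C\varepsilon$.*

*Proof.* Work on the event of Proposition 4. Put $\lambda=C_1\varepsilon$, and let $y_t\ge0$ be the least number with $|z_t-Q^\star|\le\lambda G+y_t$. Then $e_t\le y_t+17\lambda$ and $|F(z_t)-V^\star|\le\lambda g+y_t$. By (7),

$$|\mathcal Tz_t-Q^\star|\le\lambda(G-b)+\gamma y_t .$$

For $C_0$ large, (5) gives $C_1\theta\le1/(2H)$. So for $T_0\le t<T$, recursion (6) gives

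$$\begin{aligned}
|z_{t+1}-Q^\star|&\le(1-\beta\nu)(\lambda G+y_t)+\beta\nu\Big(\lambda G+\gamma y_t+\frac{y_t+17\lambda}{2H}\Big)\\
&=\lambda G+17\lambda+\Big(1-\frac{\beta\nu}{2H}\Big)(y_t-17\lambda).
\end{aligned}$$

Hence $(y_t-17\lambda)_+$ contracts by the factor $1-\beta\mu/(2H)$ at each step. Since $y_{T_0}\le2H$, we obtain

$$e_t\le34\lambda+2He^{-L}\le C\varepsilon\qquad\text{for }2T_0\le t\le T .$$

This proves the first bound.

For the policy, Lemma 3(b) and $H\varepsilon\le1/m$ now give $\|d_T\|\le C/m$. Also $|N_T|\le C\varepsilon b$, because $\theta\le1/H\le b$. The second equality in (6) then yields

$$|\mathcal Tz_T-z_T|\le C\varepsilon b+\frac{C\kappa}{\beta\mu m}.$$

We also have $\|\mathcal Tz_T-z_T\|\le2e_T$. Since $\pi=\pi_T$ is greedy for $z_T$,

$$V^\pi-F(z_T)=(I-\gamma P_\pi)^{-1}\pi(\mathcal Tz_T-z_T).$$

Insert either residual bound, apply Lemma 2, and add $\|F(z_T)-V^\star\|\le e_T$. This proves the second bound. At the largest permitted step sizes, $H\kappa/(\beta\mu m)=\varepsilon/L$. ∎

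Condition (4) bounds each step size separately. At a fixed temperature, SAC therefore reaches any accuracy with any fixed ratio $\eta/\beta$. At a low temperature, it solves the unregularized problem.

**Corollary 6.** *Let $\varepsilon,\delta\in(0,1)$ and $R>0$, and put $\mu=\min\{\mu_{\min},R/(t_{\rm mix}\log|\mathcal A|)\}$. There are a temperature and constant step sizes with $\eta/\beta=R$ such that, with probability at least $1-\delta$, the last policy of SAC is $\varepsilon$-optimal at every state of the unregularized MDP after*

$$T=O\Big(\frac{H^3L^2}{\mu\,\varepsilon^2}+\frac{H^5t_{\rm mix}^2L^6}{\mu}\Big),\qquad L=O\Big(\log\frac{2Ht_{\rm mix}}{\mu\varepsilon\delta}\Big),$$

*transitions. In particular, $\mu=\mu_{\min}$ for every ratio $R\ge\mu_{\min}t_{\rm mix}\log|\mathcal A|$, however large.*

*Proof.* Apply Theorem 5 at accuracy $\varepsilon'=\min\{\varepsilon/(C+1),1/(HmL)\}$, with the largest $\beta,\kappa$ and the smallest $T$ allowed by (4). Then $T=O(H^3L^2/(\mu\varepsilon'^2))$, so $L$ can be chosen of the stated order. Take $\eta=R\beta$ and

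$$\tau=\frac\kappa\eta=\frac{\mu\, t_{\rm mix}\,\varepsilon'}{RH}\le\frac{\varepsilon'}{H\log|\mathcal A|}.$$

The entropy term adds between $0$ and $\varepsilon'$ to the value of each policy. Thus $\pi_T$ is $(C+1)\varepsilon'$-optimal without it. ∎

Up to logarithms, the leading term cannot be improved, even for rapidly mixing trajectories. Appendix E verifies this by adapting the generative-model construction of Azar et al. (2013).

**Proposition 7.** *Let $H\ge2$, $0<\mu\le1/(4H)$ and $0<\varepsilon\le H/100$. There are two MDPs whose trajectories under the uniform policy have $\mu_{\min}\in[\mu,4\mu]$ and $t_{\rm mix}\le5$, with the following property. Any method that returns an $\varepsilon$-optimal policy from $T$ transitions with probability at least $3/4$ on both needs $T\ge cH^3/(\mu\varepsilon^2)$, where $c>0$ is absolute.*

On the same kind of data, constant-step Q-learning needs order $H^4/(\mu_{\min}\varepsilon^2)$ transitions, up to logarithms, to estimate $Q^\star$ in the worst case (Li et al., 2024). Adding an actor thus saves a factor $H$. Value-based methods reach $H^3$ by recentering on fresh batches (Sidford et al., 2018; Wainwright, 2019; Li et al., 2022). Averaging the output of synchronous Q-learning also gives the optimal leading term, under a gap-type condition that enters the remainder (Li et al., 2023). Our bound involves no batches and no gap.

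The mechanism has several precedents. Schulman et al. (2017) relate policy gradients to soft Q-learning updates. Azar et al. (2012) and Vieillard et al. (2020) show that KL-regularized updates average past errors. Kozuno et al. (2022) use this to obtain the minimax rate with a generative model, batches at every pair, and a non-stationary output policy. Lemma 1(a) is a discrete form of the continuous-time regret identity for regularized leaders (Kwon & Mertikopoulos, 2017). Lemma 1(b) and the one-sided argument behind Proposition 4 are what extend such averaging to a one-step critic on a Markov trajectory.

Theorem 5 uses no smoothness of the regularizer. For a positive prior $\bar\pi$, it covers the penalty $-\tau D_{\rm KL}(\pi\|\bar\pi)$, shifted by a constant into $[0,1]$, whenever $\tau\log(1/\min\bar\pi)\le1$. The actor is then $\pi_t\propto\bar\pi\,e^{z_t/\tau}$. It also covers $\Omega=0$, where the actor is greedy for the averaged critic.

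The result is tabular, and the step sizes use a lower bound on $\mu_{\min}$ and an upper bound on $t_{\rm mix}$. The leading term dominates when $\varepsilon$ is below $1/(Ht_{\rm mix})$ by a polylogarithmic factor. We do not claim that the burn-in is optimal; variance-reduced Q-learning has a smaller one for estimating $Q^\star$.

## A Proof of Lemma 1

Since $\pi_t$ is greedy for $z_t$, we have $V_t=F(z_t)+\pi_td_t$. By (5), each of $Q_t$, $z_t$ and $F(z_t)$ moves by at most $2\rho/m$ in one step. So $d_t$ moves by at most $4\rho/m$. Applying (1) at both endpoints gives, for $i<j$,

$$\pi_i(z_j-z_i)\le F(z_j)-F(z_i)\le\pi_j(z_j-z_i). \tag{8}$$

(a) Define $\hat V_t$ by $F(z_{t+1})=(1-\kappa)F(z_t)+\kappa\hat V_t$. Since $z_{t+1}-z_t=\kappa d_t$, inequality (8) gives

$$V_t\le\hat V_t\le F(z_t)+\pi_{t+1}d_t\le V_{t+1}+6\rho/m .$$

Averaging and using $0\le V_k\le2H$, we get

$$\langle V\rangle_t\le\langle\hat V\rangle_t\le\langle V\rangle_{t+1}+6\rho/m\le\langle V\rangle_t+8\rho/m .$$

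The claim follows from $F(z_t)=(1-\kappa)^tF(0)+\langle\hat V\rangle_t$ and $0\le F(0)\le1$.

(b) Set

$$U_t=F(z_t)+\frac{F(z_t+2\kappa m\,d_t)-F(z_t+\kappa m\,d_t)}{\kappa m},\qquad J=\frac{F(z_{t+2m})-F(z_{t+m})}{\kappa m}.$$

The range of $U_t$ follows from $\|d_t\|\le2H$. For $0\le k\le2m$,

$$\|d_{t+k}-d_t\|\le8\rho,\qquad\|F(z_{t+k})-F(z_t)\|\le8\rho,\qquad\|z_{t+k}-z_t-\kappa k\,d_t\|\le8\kappa k\rho .$$

The third bound gives $\|U_t-F(z_t)-J\|\le24\rho$. By the first, $(z_{t+2m}-z_{t+m})/(\kappa m)$ is within $16\rho$ of both $d_{t+m}$ and $d_{t+2m}$. So (8) gives

$$\pi_{t+m}d_{t+m}-16\rho\le J\le\pi_{t+2m}d_{t+2m}+16\rho .$$

Add $F(z_t)$ and use the second bound. The errors sum to $48\rho$. ∎

## B Proof of Lemma 2

Put $M=2H$. For $v\in[0,M]$ we have $(r+\gamma v)^2\le\gamma v^2+2M$. Since $Q^\star=r+\gamma PV^\star$,

$$\sigma^2\le\gamma P[(V^\star)^2]+2M-(Q^\star)^2 .$$

Fix a policy $\pi$ and let

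$$h=V^\star-\pi Q^\star-\Omega(\pi)=(I-\gamma P_\pi)(V^\star-V^\pi).$$

Then $h\ge0$, and Jensen's inequality gives

$$\pi[(Q^\star)^2]\ge(V^\star-h-\Omega(\pi))^2\ge(V^\star)^2-2M(h+1).$$

Hence $\pi\sigma^2\le-(I-\gamma P_\pi)[(V^\star)^2]+4M+2Mh$. The matrix $(I-\gamma P_\pi)^{-1}$ is nonnegative with row sums $H$, so

$$(I-\gamma P_\pi)^{-1}\pi\sigma^2\le4MH+2M(V^\star-V^\pi)\le16H^2 .$$

The term $1/H$ in $b$ contributes $1$, which proves the first claim. Maximizing over $\pi$ gives $g\le17$, and $G(s,a)\le g(s)$. ∎

## C Proof of Lemma 3

Let $\mathcal F_k=\sigma(x_0,\dots,x_k)$, so that $Q_k,z_k,V_k,U_k$ are $\mathcal F_k$-measurable. By mixing and (5), for $k\ge m$,

$$\big|\Pr(x_k=x\mid\mathcal F_{k-m})-\nu(x)\big|\le2^{-L}\le\theta\mu\le\mu/2 . \tag{9}$$

We use the following form of Freedman's inequality (Beygelzimer et al., 2011). Let $X_1,\dots,X_n$ be martingale differences with $|X_k|\le B$, and let $\Sigma$ be the sum of their conditional variances. For fixed $\alpha\in(0,1/B]$, with probability at least $1-2e^{-L}$,

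$$\Big|\sum_kX_k\Big|\le\alpha\Sigma+L/\alpha . \tag{10}$$

**Filtered noise.** As in Tsitsiklis (1994), we separate the critic from a filtered noise process. Put $\lambda=27/m$, which is at most $1$ for $C_0$ large, and let $V^\pm=V^\star\pm\lambda g$. By (7),

$$r+\gamma PV^\pm=Q^\star\pm\lambda(G-b). \tag{11}$$

Define $W_0^\pm=0$ and

$$W^\pm_{t+1}(x)=(1-\beta I_t^x)W_t^\pm(x)+\beta I_t^x\,\gamma\big(V^\pm(s_{t+1})-PV^\pm(x)\big).$$

By the strong Markov property, the states that follow successive visits to $x$ are independent with law $P(\cdot|x)$. After $n$ visits, $W^\pm(x)$ therefore equals $\sum_{i\le n}\beta(1-\beta)^{n-i}\zeta_i$ for independent centered variables $\zeta_i$. By Lemma 2,

$$|\zeta_i|\le19H,\qquad \mathbb E\zeta_i^2\le2\sigma^2(x)+145\le145H^2b(x).$$

For each $n\le T$, apply (10) with $\alpha=1/(19m\beta H^2)$ and $\Sigma\le145\beta H^2b(x)$. Since $m\beta H^2L\le\varepsilon L\le1/(Hm)$, we obtain

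$$|W_t^\pm|\le\frac{8b}m+\frac{19}{Hm}\le\lambda b\qquad\text{for all }t\le T. \tag{12}$$

There are at most $1/\mu$ pairs, so (12) fails with probability at most $4Te^{-L}/\mu$.

**Visits.** Let $n=\lceil4/(\beta\mu m)\rceil$. Cut $[2T_0,T)$ into windows of length $mn\le5/(\beta\mu)$. By (5), there are at least $2HL$ complete windows.

Fix a pair, a window and a residue class modulo $m$. By (9), the number of visits at these $n$ times stochastically dominates a $\mathrm{Binomial}(n,\mu/2)$ variable. It is below $\mu n/4$ with probability at most $e^{-\mu n/16}$. This is at most $e^{-L}$, since $\mu n\ge4/\varepsilon\ge16L$.

Thus, outside an event of probability $Te^{-L}/\mu$, every pair is visited at least $1/\beta$ times in every complete window. Together with (12), the failure probability is at most $5Te^{-L}/\mu\le\delta/2$.

**Part (a).** We show by induction that $Q_t-W_t^+\le r+\gamma PV^+$. This holds at $t=0$. If it holds at $t$, then (11) and (12) give $Q_t\le Q^\star+\lambda G$, and so $V_t\le F(Q_t)\le V^+$. At the updated pair,

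$$Q_{t+1}-W_{t+1}^+\le(1-\beta)(Q_t-W_t^+)+\beta(r+\gamma PV^+).$$

This completes the induction. Part (a) follows, with the bound $17\lambda$.

**Part (b).** Let $\bar e=\max_{2T_0\le t\le T}e_t$ and

$$Y_t=r+\gamma PV^-+W_t^--Q_t-2H\bar e .$$

By (11) and (12),

$$Q_t-Q^\star\ge-\lambda G-2H\bar e-\max Y_t . \tag{13}$$

For $2T_0\le t\le T$, it follows that

$$V_t=F(z_t)+\pi_t(Q^\star-z_t)+\pi_t(Q_t-Q^\star)\ge V^--2(H+1)\bar e-\max Y_t .$$

Only the entry $x_t$ of $Y_t$ changes at time $t$. Since $\gamma(H+1)\le H$,

$$\begin{aligned}
Y_{t+1}(x_t)&=(1-\beta)Y_t(x_t)+\beta\big[\gamma(V^--V_t)(s_{t+1})-2H\bar e\big]\\
&\le(1-\beta)Y_t(x_t)+\beta\gamma\max Y_t .
\end{aligned}$$

So $(\max Y_t)_+$ is nonincreasing from time $2T_0$, when it is at most $CH$. If it equals $Z$ at the start of a window, then at the end it is at most

$$\gamma Z+(1-\beta)^{1/\beta}(1-\gamma)Z\le\Big(1-\frac1{2H}\Big)Z .$$

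Hence $\max Y_T\le CHe^{-L}\le C/m$. Inequality (13) and part (a) finish the proof. ∎

## D Proof of Proposition 4

Fix $x$ and $t\in[T_0,T]$. Write $I_k=I_k^x$, $\nu=\nu(x)$, $\langle\cdot\rangle=\langle\cdot\rangle_t$, and $\omega_k=\kappa(1-\kappa)^{t-1-k}\le\kappa$. Define

$$\xi_k=\gamma\big(V_k(s_{k+1})-PV_k(x)\big),\qquad v_k=P(V_k-V^\star)(x),\qquad q_k=(Q_k-Q^\star)(x).$$

Then $I_kD_k=I_k(\xi_k+\gamma v_k-q_k)$ and $\gamma v_k-q_k=(r+\gamma PV_k-Q_k)(x)$. Since $(1-\kappa)^t\le e^{-L}\le\rho$, Lemma 1(a) gives

$$\langle\gamma v-q\rangle=(\mathcal Tz_t-z_t)(x)+O(\rho).$$

Therefore

$$N_t(x)=\frac{\langle I\xi\rangle}\nu+\gamma\Big(\frac{\langle Iv\rangle}\nu-\langle v\rangle\Big)-\Big(\frac{\langle Iq\rangle}\nu-\langle q\rangle\Big)+O(\rho). \tag{14}$$

Each use of (10) below is unconditional. We intersect the resulting events with that of Lemma 3 afterwards.

**Step 1: sequences known $m$ steps in advance.** Let $f_k$ be $\mathcal F_{k-m}$-measurable, with $|f_k|\le4H$ and $f_k=0$ for $k<m$. For $k\ge m$, put $p_k=\mathbb E[I_k\mid\mathcal F_{k-m}]$ and $X_k=\omega_k(I_k-p_k)f_k$.

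Along each residue class modulo $m$, the $X_k$ are martingale differences bounded by $4H\kappa$. By (9), their conditional variances are at most $8H\kappa\nu\,\omega_k|f_k|$. Apply (10) to each class with $\alpha=\theta/(4H\kappa)$ and sum. With probability at least $1-2me^{-L}$,

$$\Big|\sum_{m\le k<t}X_k\Big|\le2\theta\nu\langle|f|\rangle+\frac{4H\kappa mL}\theta\le2\theta\nu\langle|f|\rangle+4\mu\rho .$$

Using (9) once more,

$$\Big|\frac{\langle If\rangle}\nu-\langle f\rangle\Big|\le3\theta\langle|f|\rangle+4\rho . \tag{15}$$

Taking $f_k=\mathbf 1\{k\ge m\}$ and using $\kappa m\le\mu$ shows that $\langle I\rangle\le C\nu$.

**Step 2: the sequences $v$ and $q$.** For each $f\in\{v,q\}$ there is an adapted sequence $u$ with $|u_k|\le4H$ and

$$f_{k+m}-48\rho\le u_k\le f_{k+2m}+48\rho\qquad(k\ge0). \tag{16}$$

For $v$, take $u_k=P(U_k-V^\star)(x)$ and use Lemma 1(b). For $q$, take $u_k=q_k$, which moves by at most $2\rho/m$ per step. The run is continued past $T$ only to give meaning to these pathwise inequalities. Set $u_k=0$ for $k<0$.

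For a sequence bounded by $O(H)$, changing $O(m)$ terms changes its average by $O(\kappa mH)=O(\mu\rho)$. The same is true of shifting its index by $O(m)$, because each weight is at most $\kappa$ and consecutive averages differ by $O(\kappa H)$.

By (16), $|u_k|\le|f_{k+m}|+|f_{k+2m}|+48\rho$. So for $j\in\{m,2m\}$,

$$\langle u_{\cdot-j}\rangle=\langle f\rangle+O(\rho),\qquad\langle|u_{\cdot-j}|\rangle\le2\langle|f|\rangle+O(\rho).$$

Inequality (16) also gives $u_{k-2m}-48\rho\le f_k\le u_{k-m}+48\rho$ for $k\ge2m$. Multiplying by $I_k$, averaging, and using $\langle I\rangle\le C\nu$, we get

$$\frac{\langle Iu_{\cdot-2m}\rangle}\nu-C\rho\le\frac{\langle If\rangle}\nu\le\frac{\langle Iu_{\cdot-m}\rangle}\nu+C\rho .$$

Both shifted sequences satisfy the hypotheses of Step 1. Applying (15) to them yields

$$\Big|\frac{\langle If\rangle}\nu-\langle f\rangle\Big|\le C\big(\theta\langle|f|\rangle+\rho\big),\qquad f\in\{v,q\}. \tag{17}$$

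**Step 3: average absolute errors.** Let $\Delta=C/m$ be the bound in Lemma 3(a). For $k\le T$ we have $v_k,q_k\le\Delta$, so $|v_k|\le2\Delta-v_k$ and $|q_k|\le2\Delta-q_k$.

Since $\langle Q\rangle=z_t$, $Q^\star\ge0$, and the weights sum to at most one, $\langle q\rangle\ge-e_t$. In the same way, Lemma 1(a) gives $\langle v\rangle\ge-e_t-C\rho$. Hence

$$\langle|v|\rangle,\ \langle|q|\rangle\le C/m+e_t . \tag{18}$$

As $\theta/m=\rho$, the two middle terms of (14) are $O(\rho+\theta e_t)$.

**Step 4: transition noise.** The variables $\omega_kI_k\xi_k$ are $\mathcal F_{k+1}$-measurable, have mean zero given $\mathcal F_k$, and are bounded by $2H\kappa$. On the event of Lemma 3,

$$\operatorname{Var}_{s'\sim P(\cdot|x)}\big(\gamma V_k(s')\big)\le2\sigma^2(x)+4H\,P|V_k-V^\star|(x)\le2\sigma^2(x)+4H(2\Delta-v_k).$$

By (17) and (18), $|\langle Iv\rangle|\le C\nu(1+e_t)$. So the conditional variances sum to

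$$\Sigma\le\kappa\big[(2\sigma^2(x)+8H\Delta)\langle I\rangle-4H\langle Iv\rangle\big]\le C\kappa\nu\big(H^2b(x)+He_t\big).$$

Apply (10) with $\alpha=\varepsilon/(2H^2\kappa)\le1/(2H\kappa)$. This gives

$$\frac{|\langle I\xi\rangle|}\nu\le C\big(\varepsilon b(x)+\rho e_t\big)+\frac{2H^2\kappa L}{\varepsilon\mu}\le C\big(\varepsilon b(x)+\rho e_t\big)+2\rho .$$

Since $\rho\le\varepsilon b(x)$ and $\rho\le\theta$, substitution in (14) proves the bound at $(x,t)$.

We applied Step 1 to five sequences and (10) to one further martingale. There are at most $T/\mu$ choices of $(x,t)$, and $m\le T$. The additional failure probability is therefore at most $12T^2e^{-L}/\mu\le\delta/2$. ∎

## E Proof of Proposition 7

Put $p=1/H$, $q=4\mu\le p$ and $\zeta=50\varepsilon/H\le1/2$. The MDPs $\mathcal M_\pm$ have states $\{0,1\}$ and three actions, and the trajectory starts at state $0$.

- At state $0$, the reward is $0$ and every action moves to state $1$ with probability $q$.
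- At state $1$, the reward is $1$ and the three actions move to state $0$ with probabilities $p(1\pm\zeta)$, $p$ and $1$.

Otherwise the state does not change.

Under the uniform policy, the probability of leaving state $1$ lies in $[1/3,3/4]$. The second eigenvalue of the state chain thus has modulus at most $2/3$, which gives $t_{\rm mix}\le5$. Both states have stationary mass at least $4q/5$, and state $1$ has mass at most $3q$. Hence $\mu\le\mu_{\min}\le4\mu$.

A policy that leaves state $1$ with probability $y$ has unregularized value

$$V(1)=\frac{H(p+\gamma q)}{p+\gamma q+\gamma y}.$$

This is decreasing in $y$. For $y\le3p/2$, its slope is at least $2H/(49p)$ in absolute value.

In $\mathcal M_-$, giving the first action probability at most $1/2$ makes $y$ exceed its optimal value by at least $p\zeta/2$. In $\mathcal M_+$, giving it probability at least $1/2$ does the same. Either choice loses at least $H\zeta/49>\varepsilon$. An $\varepsilon$-optimal policy therefore identifies the MDP, so the two laws of the trajectory must be at total variation distance at least $1/2$. By Pinsker's inequality, their KL divergence is at least $1/2$.

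By induction $\Pr(s_t=1)\le3q$, so the first action is taken at state $1$ at most $qT$ times in expectation. Each such visit contributes at most

$$\frac{(2p\zeta)^2}{p(1+\zeta)\big(1-p(1+\zeta)\big)}\le16p\zeta^2$$

to the divergence of the law under $\mathcal M_-$ from the law under $\mathcal M_+$. The other transitions contribute nothing. Hence $16qTp\zeta^2\ge1/2$, that is, $T\ge H^3/(320000\,\mu\varepsilon^2)$. ∎
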